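# $\mathcal{ALCI}$-to-$\mathcal{EL}_\bot$ Approximations That Are Finite Whenever Possible

Claude

*Autonomous unpublished manuscript*

## Abstract

Haga, Lutz, Marti and Wolter gave complete schemes for approximating non-Horn ontologies in $\mathcal{EL}$ and $\mathcal{EL}_\bot$ with the help of fresh symbols. Their schemes can be infinite even when a finite approximation exists. We give a scheme for all finite $\mathcal{ALCI}$ ontologies that is finite exactly when some finite approximation exists. It then has the least possible number of distinct existential restrictions on right-hand sides. Its size is at most $2^{O(n)}(m+1)^2$, where $n$ is the size of the source and $m$ that of a smallest approximation. The scheme is recursively enumerable; we do not give a test for its finiteness. As an application, we compute $\mathcal{EL}$ approximations of all $\mathcal{ELU}$ terminologies, cyclic or not, in time $2^{O(n)}$, with a matching lower bound on size. We also show that every finite $\mathcal{ALCI}$ ontology has an approximation consisting of the instances of $O(n)$ axiom schemata, which use fresh role names but no semantic side conditions.

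## 1 Introduction

An ontology written in an expressive description logic (DL) must often be used with tools that support only a Horn DL such as $\mathcal{EL}$. One then wants a *complete approximation*: an ontology in the weaker DL that has the same consequences as the source, as far as these can be stated in that DL and in the original vocabulary. Bötcher et al. [2019] proposed to describe such approximations explicitly even when they are infinite, and did so for Horn sources.

Haga et al. [2020] carried this over to non-Horn sources. Their main result (Theorem 2) is a sound and complete $\mathcal{ELU}$-to-$\mathcal{EL}$ scheme for every bound $\ell\le\omega$ on the depth of concepts. For $\ell=\omega$, it is finite iff the source is *finitely generating*, that is, iff the fillers of existential restrictions on right-hand sides have only finitely many $\mathcal{EL}$ consequences up to equivalence. Their extension to $\mathcal{ALC}$ guarantees finiteness only for bounded depth. Both schemes range over doubly exponentially many disjunctions. Being finitely generating, however, is not necessary for having a finite approximation.

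**Example 1.** The ontology
$$\begin{aligned}
\mathsf{Heir}&\sqsubseteq \exists \mathsf{parent}.\mathsf{King}\sqcup\exists \mathsf{parent}.\mathsf{Queen}\\
\mathsf{King}&\sqsubseteq \mathsf{Monarch}\sqcap\exists \mathsf{parent}.\mathsf{King}\\
\mathsf{Queen}&\sqsubseteq \mathsf{Monarch}\sqcap\exists \mathsf{parent}.\mathsf{Queen}
\end{aligned}$$
is not finitely generating. Yet we obtain a finite $\mathcal{EL}$ approximation by replacing its first line with $\mathsf{Heir}\sqsubseteq\exists\mathsf{parent}.X$ and $X\sqsubseteq\mathsf{Monarch}\sqcap\exists\mathsf{parent}.X$, for a fresh name $X$.

Our main result is a scheme without this gap, for sources in $\mathcal{ALCI}$. We identify the kinds of role successors that *every* approximation has to create, and show that creating just these is enough. The scheme is therefore finite whenever any approximation is. It attains the exact minimum number of existential restrictions on right-hand sides, and its size is optimal up to squaring and a factor singly exponential in the source. For a finite depth bound $\ell$, the same holds up to further factors of $\ell$ and $\ell^2$, respectively. Unlike Haga et al., we do not try to retain the syntactic structure of the source.

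We next apply the scheme to $\mathcal{ELU}$. Haga et al. showed that acyclic $\mathcal{ELU}$ ontologies have finite approximations. We remove the acyclicity assumption, keeping only the requirement that left-hand sides are distinct concept names, and determine the worst-case size to be $2^{\Theta(n)}$.

We then turn to sources that have no finite approximation. The schemes of Haga et al. select their inclusions by infinitely many subsumption tests against the source. We show that no such test is needed if fresh role names are admitted: linearly many axiom schemata of constant size suffice.

The existence of finite approximations for a restricted class of $\mathcal{ELU}$ ontologies was studied by Lutz et al. [2012]. Haga et al. [2021] study the evaluation of approximated ontology-mediated queries, whereas we are concerned with the approximating ontology itself. Borrowed techniques are credited where they are used. The proofs are given in the appendix.

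## 2 Preliminaries

We use standard syntax and semantics [Baader et al., 2017]. A *role* $R$ is a role name $r$ or its inverse $r^-$, with $(r^-)^-=r$. $\mathcal{ALCI}$ concepts are built from $\top$ and concept names with $\neg$, $\sqcap$ and $\exists R$. The constructors $\bot$, $\sqcup$ and $\forall R$ are defined as usual. $\mathcal{EL}$ concepts use only $\top$, concept names, $\sqcap$ and $\exists r$. The DL $\mathcal{ELU}$ adds $\sqcup$, and $\mathcal{EL}_\bot$ adds $\bot$. An $\mathcal{EL}$ concept is a possibly empty conjunction of concept names and existential restrictions, its *top-level conjuncts*. Its *depth* is the nesting depth of existential restrictions.

An *ontology* $\mathcal O$ is a possibly infinite set of concept inclusions (CIs). Its size $\|\mathcal O\|$ counts each occurrence of a name as one symbol. In $\mathcal{EL}_\bot$ CIs we may assume that $\bot$ occurs only as an entire right-hand side. We write $\mathsf{ex}(\mathcal O)$ for the set of existential restrictions that occur, at any depth, on right-hand sides in $\mathcal O$.

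Throughout, $\mathcal O_S$ is a finite $\mathcal{ALCI}$ ontology with signature $\Sigma$ and size $n$, and $\mathcal{EL}(\Sigma)$ is the set of $\mathcal{EL}$ concepts over $\Sigma$. We abbreviate $\mathcal O_S\models C\sqsubseteq D$ by $C\sqsubseteq_S D$. Satisfiability refers to $\mathcal O_S$ unless stated otherwise.

**Definition 1** (Haga et al., 2020). Let $\mathcal L\in\{\mathcal{EL},\mathcal{EL}_\bot\}$ and $\ell\in\mathbb N\cup\{\omega\}$. An $\mathcal L$ ontology $\mathcal O_T$ is an *$\ell$-bounded $\mathcal L$ approximation* of $\mathcal O_S$ if the two ontologies entail the same CIs between $\mathcal L$ concepts over $\Sigma$ of depth at most $\ell$. For $\ell=\omega$ we speak of an *$\mathcal L$ approximation*.

Approximations may use symbols outside $\Sigma$. Every $\mathcal{ELU}$ concept is satisfiable w.r.t. every $\mathcal{ELU}$ ontology, as witnessed by the one-element interpretation in which all names are nonempty. Hence an $\mathcal{EL}$ approximation of an $\mathcal{ELU}$ ontology is also an $\mathcal{EL}_\bot$ approximation, and our lower bounds apply to it.

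Let $\mathsf{cl}$ consist of $\top$ and the subconcepts of $\mathcal O_S$, closed under single negation $\sim$. Here we expand $\bot,\sqcup,\forall$ and cancel double negations, so $|\mathsf{cl}|=O(n)$. We identify subsets of $\mathsf{cl}$ with their conjunctions. A *type* is the set of members of $\mathsf{cl}$ true at some element of some model of $\mathcal O_S$. The types can be computed in time $2^{O(n)}$ by type elimination. For $h\subseteq\mathsf{cl}$ and a role $R$, put
$$h^R=\{{\sim}E\mid\neg\exists R.E\in h\}\cup\{\exists R^-.E\in\mathsf{cl}\mid E\in h\}.$$
Every $R$-successor of an instance of $h$ satisfies $h^R$.

## 3 $\mathcal{ALCI}$-to-$\mathcal{EL}_\bot$ Approximation

**Fundamentals.** The name $X$ in Example 1 stands for infinitely many concepts at once. This suggests counting suitable sets of concepts.

A *theory* is a set $\Psi\subseteq\mathcal{EL}(\Sigma)$ that contains $\top$, is closed under conjunction, and contains $D'\in\mathcal{EL}(\Sigma)$ whenever it contains some $D$ with $\emptyset\models D\sqsubseteq D'$. Let $\langle D\rangle$ be the least theory containing $D$, and let $\exists r.\Psi=\{\exists r.D\mid D\in\Psi\}$. To satisfy or entail a set of concepts means to satisfy or entail each member. The set
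$$\mathsf{th}^\ell_{\mathcal O}(C)=\{D\in\mathcal{EL}(\Sigma)\mid \mathcal O\models C\sqsubseteq D,\ \mathsf{depth}(D)\le\ell\}$$
is a theory, because $\emptyset\models D\sqsubseteq D'$ implies $\mathsf{depth}(D')\le\mathsf{depth}(D)$. We omit the subscript $\mathcal O_S$ and the superscript $\omega$.

A *successor* of a theory $\Phi$ is a pair $(r,\Psi)$ in which $r\in\Sigma$ is a role name and $\Psi$ is an inclusion-maximal theory with $\exists r.\Psi\subseteq\Phi$.

**Definition 2.** Fix $\ell$, and let $C\in\mathcal{EL}(\Sigma)$ be satisfiable and of depth at most $\ell$. A successor $(r,\Psi)$ of $\mathsf{th}^\ell(C)$ is *new for $C$* if $C$ has no top-level conjunct $\exists r.C'$ with $C'\sqsubseteq_S\Psi$. The set $\mathcal E_\ell$ of *essential pairs* is the least set that contains all pairs new for some such $C$ and, with each $(r,\Psi)$, all successors of $\Psi$. We put $\kappa_\ell=|\mathcal E_\ell|$.

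**Example 2.** In Example 1 we have $\kappa_\omega=3$. The theories involved are $\mathsf{th}(\mathsf{King})$, $\mathsf{th}(\mathsf{Queen})$ and $\mathsf{th}(\mathsf{King}\sqcup\mathsf{Queen})$. For $\mathcal O_S=\{A\sqsubseteq\forall r.B\}$, the pair $(r,\langle B\sqcap\exists r^j.\top\rangle)$ is new for $A\sqcap\exists r^{j+1}.\top$ for every $j$, so $\kappa_\omega$ is infinite.

Call a set $\mathcal E$ of pairs *closed* if, for each $(r,\Psi)\in\mathcal E$, the theory $\Psi$ has finitely many successors and they all belong to $\mathcal E$. The *theory of an element* of an interpretation is the set of $\mathcal{EL}(\Sigma)$ concepts that it satisfies. We represent theories by elements of finite interpretations, in the manner of the simulation quantifiers of Lutz et al. [2010].

**Lemma 1.** Each $\mathcal E_\ell$ is closed, and its theories have such representations. For $\ell<\omega$, it is finite and computable. The set $\mathcal E_\omega$ is recursively enumerable, and it is finite iff there are finitely many new pairs.

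**A Canonical Approximation.** Let $\mathcal E$ be closed. For $e=(r,\Psi)\in\mathcal E$, let $\mathsf{at}(e)$ be the set of concept names in $\Psi$ and $\mathsf{suc}(e)$ the set of successors of $\Psi$. Figure 1 defines an ontology $\mathcal O(\mathcal E)$. There, $t,t'$ range over types, $A$ over the concept names in $\Sigma$, and $e=(r,\Psi)$ over $\mathcal E$. In Line 2, $s$ ranges over the role names in $\Sigma$.

$$\begin{array}{lrcll}
(1)&A&\sqsubseteq&N_t&\text{if }A\notin t\\
(2)&\exists s.\bigsqcap_{t'\supseteq t^s}N_{t'}&\sqsubseteq&N_t\\
(3)&\bigsqcap_{t:\,A\notin t}N_t&\sqsubseteq&A\\
(4)&\bigsqcap_{t}N_t&\sqsubseteq&\bot\\[2mm]
(5)&N_t&\sqsubseteq&Y_{t,e}\sqcap Z_{t,e}\\
(6)&\bigsqcap_{f\in\mathsf{suc}(e)}Z_{t,f}&\sqsubseteq&Y_{t,e}&\text{if }\mathsf{at}(e)\subseteq t\\
(7)&\exists r.\bigsqcap_{t'\supseteq t^r}Y_{t',e}&\sqsubseteq&Z_{t,e}\\
(8)&\top&\sqsubseteq&Z_{t,e}&\text{if }t\sqsubseteq_S\exists r.\Psi\\[2mm]
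(9)&\bigsqcap_t Z_{t,e}&\sqsubseteq&\exists r.X_e\\
(10)&X_e&\sqsubseteq&\bigsqcap\mathsf{at}(e)\sqcap\bigsqcap_{f=(s,\Psi')\in\mathsf{suc}(e)}\exists s.X_f
\end{array}$$

*Figure 1: The ontology $\mathcal O(\mathcal E)$.*

The fresh name $N_t$ says that the type of an element is not $t$, and $X_e$ says that $\Psi$ holds. The names $Y_{t,e}$ and $Z_{t,e}$ say that *if* the type is $t$, then $\Psi$ holds, respectively $\exists r.\Psi$ holds.

Lines 1–4 are in essence the arc consistency program of Feder and Vardi [1998], applied to types as in the connection between ontologies and constraint satisfaction [Bienvenu et al., 2014]. Lines 5–8 allow each type to justify $\exists r.\Psi$ in its own way. Once all types have done so, Lines 9 and 10 create the successor.

**Soundness, Completeness and Optimality.** Put $\mathcal O^\ell_*=\mathcal O(\mathcal E_\ell)$. The following is our main result.

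**Theorem 1.** Let $\mathcal O_S$ be a finite $\mathcal{ALCI}$ ontology of size $n$ and let $\ell\in\mathbb N\cup\{\omega\}$.

1. For every closed $\mathcal E\supseteq\mathcal E_\ell$, the ontology $\mathcal O(\mathcal E)$ is an $\ell$-bounded $\mathcal{EL}_\bot$ approximation of $\mathcal O_S$. In particular, $\mathcal O_*^\ell$ is one. If $\mathcal O_S$ is in $\mathcal{ELU}$, omitting Line 4 gives an $\ell$-bounded $\mathcal{EL}$ approximation.
2. For finite closed $\mathcal E$, we have $|\mathsf{ex}(\mathcal O(\mathcal E))|=|\mathcal E|$ and $\|\mathcal O(\mathcal E)\|\le 2^{O(n)}(|\mathcal E|+1)^2$.
3. Let $\mathcal O_T$ be any $\ell$-bounded $\mathcal{EL}_\bot$ approximation of $\mathcal O_S$ with $\mathsf{ex}(\mathcal O_T)$ finite. Then $\kappa_\ell\le|\mathsf{ex}(\mathcal O_T)|$ if $\ell=\omega$, and $\kappa_\ell\le\ell\cdot|\mathsf{ex}(\mathcal O_T)|$ otherwise.

Point 3 generalizes the counting argument that Haga et al. [2020] apply to the particular ontologies in their Propositions 2 and 3. Points 1 and 2 show that this obstruction to finiteness is the only one. Together with Lemma 1, we obtain the following.

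**Corollary 1.** The following are equivalent:

- (a) $\mathcal O_S$ has a finite $\mathcal{EL}_\bot$ approximation;
- (b) there are finitely many new pairs for $\ell=\omega$;
- (c) $\mathcal O^\omega_*$ is finite.

In this case $\mathcal O^\omega_*$ minimizes $|\mathsf{ex}(\cdot)|$ among all $\mathcal{EL}_\bot$ approximations, and $\|\mathcal O^\omega_*\|\le2^{O(n)}(m+1)^2$, where $m$ is the size of a smallest one. For $\ell<\omega$, we have $\|\mathcal O^\ell_*\|\le2^{O(n)}(\ell m_\ell+1)^2$, where $m_\ell$ is the size of a smallest $\ell$-bounded one.

**Limits.** An exponential factor in Point 2 of Theorem 1 is unavoidable, whatever scheme is used.

**Proposition 1.** For every $k\ge1$ there is an $\mathcal{ELU}$ ontology of size $O(k)$ with $\kappa_\omega=0$ all of whose $\mathcal{EL}_\bot$ approximations have size at least $2^k$.

Definitions 1 and 2 make sense for other source DLs, but Corollary 1 fails once number restrictions are admitted.

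**Proposition 2.** The ontology $\{({\ge}2\,r)\sqsubseteq M,\ \exists r.M\sqsubseteq M,\ A\sqcap B\sqsubseteq M\}$ has no new pairs for $\ell=\omega$ and no finite $\mathcal{EL}_\bot$ approximation.

## 4 $\mathcal{ELU}$-to-$\mathcal{EL}$ Approximation

To apply Theorem 1, it suffices to find some finite closed superset of $\mathcal E_\omega$. We do this for two classes of sources.

**Finitely Generating Ontologies.** Following Haga et al. [2020], call $D\in\mathcal{EL}(\Sigma)$ *generatable* if $E\sqsubseteq_S D$ for some $\exists r.E\in\mathsf{ex}(\mathcal O_S)$. We recover their finiteness result, with a bound on size.

**Theorem 2.** Let $\mathcal O_S$ be an $\mathcal{ELU}$ ontology with a finite number $g$ of generatable concepts, up to logical equivalence. Then $\kappa_\omega\le ng$, and one can compute an $\mathcal{EL}$ approximation of size at most $2^{O(n)}(g+1)^2$.

**Terminologies.** An *$\mathcal{ELU}$ terminology* is a finite set of statements $A\sqsubseteq E$ and $A\equiv E$, with $E$ an $\mathcal{ELU}$ concept, whose left-hand sides are pairwise distinct concept names. Cycles are allowed, and $A\equiv E$ abbreviates two CIs. The acyclic ontologies of Haga et al. are the terminologies without cycles.

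**Theorem 3.** Every $\mathcal{ELU}$ terminology of size $n$ has an $\mathcal{EL}$ approximation of size $2^{O(n)}$, computable in time $2^{O(n)}$. Conversely, for every $k\geq 1$ there is an acyclic $\mathcal{ELU}$ terminology of size $O(k)$ all of whose $\mathcal{EL}$ approximations have size at least $2^k$.

The reason for the upper bound is that every essential theory is the theory of a disjunction of subconcepts of $\mathcal O_S$. Such a theory is a possibly infinite analogue of a least common subsumer [Baader et al., 1999]. The argument is related to decomposition lemmas for $\mathcal{EL}$ terminologies [Konev et al., 2012] and for acyclic $\mathcal{ELU}$ ontologies [Haga et al., 2020].

## 5 Approximations and Axiom Schemata

When $\kappa_\omega$ is infinite, we can still ask for a short description of an infinite approximation. A *schema* is an $\mathcal{EL}_\bot$ CI in which variables $x,y$ may take the place of concept names. The *instances* of a set of schemata are obtained by substituting arbitrary $\mathcal{EL}$ concepts over the signature of that set for the variables.

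Figure 2 uses fresh concept names $F$ and $P_E$ for $E\in\mathsf{cl}$. It also uses fresh role names $w$, $u_E$ for $E\in\mathsf{cl}$, and $\hat R$ for each role $R$ over $\Sigma$. A schema is included whenever all its subscripts belong to $\mathsf{cl}$. In (S5), $A$ and $r$ range over $\Sigma$.

$$\begin{array}{ll}
\text{(S1)}& P_C\sqsubseteq P_D\ \text{ for }C\sqsubseteq D\in\mathcal O_S,\qquad \top\sqsubseteq P_\top,\\
&P_{E\sqcap E'}\equiv P_E\sqcap P_{E'},\qquad P_{\exists R.E}\sqsubseteq\exists\hat R.P_E\\[1mm]
\text{(S2)}& P_E\sqcap P_{{\sim}E}\equiv F,\qquad\exists\hat R.F\equiv F\\[1mm]
\text{(S3)}& P_{\neg\exists R.E}\sqcap\exists\hat R.x\sqsubseteq\exists\hat R.(x\sqcap P_{{\sim}E}),\\
&P_E\sqcap\exists\hat R.x\sqsubseteq\exists\hat R.(x\sqcap P_{\exists R^-.E})\\[1mm]
\text{(S4)}& x\sqsubseteq\exists u_E.(x\sqcap P_E),\qquad\exists u_E.x\sqcap\exists u_{{\sim}E}.x\sqsubseteq x\\[1mm]
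\text{(S5)}& A\equiv\exists w.P_A,\qquad\exists r.\exists w.x\equiv\exists w.\exists\hat r.x,\qquad\exists w.F\sqsubseteq\bot,\\
&\top\sqsubseteq\exists w.\top,\qquad\exists w.x\sqcap\exists w.y\sqsubseteq\exists w.(x\sqcap y)
\end{array}$$

*Figure 2: Schemata for $\mathcal O_S$.*

There are $O(n)$ schemata, each of constant size, and they are read off from $\mathcal O_S$ without any reasoning.

**Theorem 4.** For every finite $\mathcal{ALCI}$ ontology $\mathcal O_S$, the instances of (S1)–(S5) form an $\mathcal{EL}_\bot$ approximation. The instances of (S1)–(S4), which use only one variable, form an $\mathcal{EL}$ approximation after renaming $P_A$ to $A$ and $\hat r$ to $r$ for all $A,r\in\Sigma$.

Propagation schemata like (S3) appear for Horn sources in [Bötcher et al., 2019]. The additional ingredient is (S4), which provides reasoning by cases if $\exists u_E.x$ is read as "$E$ implies $x$". The schemata (S5) keep this hypothetical reasoning in a copy of the signature, so that a contradictory hypothesis does not trigger $\bot$.

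Our soundness proof relies on variables ranging over concepts and not over arbitrary sets. This is the distinction between schema semantics and second-order semantics [Hirschbrunn and Kazakov, 2023]. The proof adapts the view of $\mathcal{EL}$ as a logic of semilattices with monotone operators; see [Kikot et al., 2019].

## 6 Conclusion

For $\mathcal{ALCI}$ sources, the number of essential pairs determines whether a finite $\mathcal{EL}_\bot$ approximation exists. It also determines the size of a smallest one, up to squaring and a singly exponential factor. This characterization is not a decision procedure: we can enumerate the essential pairs, but give no general way to tell when all of them have appeared. It would be useful to find further classes for which a closed superset can be computed, as in Section 4. Other natural next steps are to admit role inclusions and to combine our size guarantees with preservation of the structure of the source.

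## A Proofs of Lemma 1 and Theorem 1

### A.1 Preliminaries

We use two standard facts. First, $\mathcal{ALCI}$ has the finite model property w.r.t. finite ontologies [Baader et al., 2017]. Second, for elements of finite interpretations, inclusion of their theories is equivalent to the existence of a $\Sigma$-simulation and is decidable in polynomial time [Lutz and Wolter, 2010].

We also need three properties of theories.

- **(T1)** If a theory $\Psi$ is contained in none of finitely many theories, then some $D\in\Psi$ belongs to none of them.
- **(T2)** $\exists r.D\in\Phi$ iff $D\in\Psi$ for some successor $(r,\Psi)$ of $\Phi$.
- **(T3)** An element satisfies $\Phi$ iff it satisfies all concept names in $\Phi$ and satisfies $\exists r.\Psi$ for all successors $(r,\Psi)$ of $\Phi$.

For (T1), take the conjunction of one counterexample per theory. For (T2), apply Zorn's lemma above $\langle D\rangle$, noting that unions of chains of theories are theories. (T3) follows from (T2), since the top-level conjuncts of members of $\Phi$ belong to $\Phi$.

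By (T1), an element with finitely many $r$-successors satisfies $\exists r.\Psi$ iff one of them satisfies $\Psi$. Thus, if $d$ is an element of a finite interpretation, the successors of its theory are the pairs $(r,\Psi)$ with $\Psi$ maximal among the theories of the $r$-successors of $d$.

Let $t$ be a type and $C\in\mathcal{EL}(\Sigma)$. The *$R$-witnesses* of $(t,C)$ are the following pairs:

- $(t^R,C')$, for each top-level conjunct $\exists R.C'$ of $C$;
- $(t^R\cup\{E\},\top)$, for each $\exists R.E\in t$.

Every $R$-witness $(K,C')$ satisfies $t\sqcap C\sqsubseteq_S\exists R.(K\sqcap C')$.

**Lemma 2.** Let $t$ be a type and $C\in\mathcal{EL}(\Sigma)$.

1. $t\sqcap C$ is unsatisfiable iff $C$ has a top-level conjunct $A\notin t$ that is a concept name, or a top-level conjunct $\exists r.C'$ with $t^r\sqcap C'$ unsatisfiable.
2. Let $t\sqcap C$ be satisfiable and $\Psi$ a theory. Then $t\sqcap C\sqsubseteq_S\exists r.\Psi$ iff $K\sqcap C'\sqsubseteq_S\Psi$ for some $r$-witness $(K,C')$ of $(t,C)$.

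*Proof.* Both "if" directions are clear. For the converses, suppose that all concept names among the top-level conjuncts of $C$ are in $t$. Suppose also that for every role $R$ and every $R$-witness $(K,C')$ we have chosen an instance of $K\sqcap C'$ in a separate model of $\mathcal O_S$. Form the disjoint union of these models and add an element $d$ that satisfies exactly the concept names in $t$. Make the element chosen for each $R$-witness an $R$-successor of $d$.

By induction on the concepts in $\mathsf{cl}$, their truth values at old elements are unchanged, and $d$ satisfies exactly those in $t$. Only existential restrictions need attention.

- If $\exists R.E\in t$, its witness supplies $d$ with an $R$-successor in $E$.
- If $\neg\exists R.E\in t$, every $R$-successor of $d$ satisfies ${\sim}E\in t^R$.
- An element chosen for an $R$-witness gains only the $R^-$-successor $d$. If $\exists R^-.E\in\mathsf{cl}$ and $E\in t$, that element already satisfied $\exists R^-.E\in t^R$.

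Since $t$ is a type, the result is a model of $\mathcal O_S$. If $R$ is a role name, no directed edge leaves the model chosen for an $R$-witness, so all $\mathcal{EL}$ concepts keep their truth values in that model. In particular, $d$ satisfies $t\sqcap C$.

This proves Point 1, because witnesses of the second kind are satisfiable whenever $t$ is a type. For Point 2, all witnesses are satisfiable. If no $r$-witness entails $\Psi$, then by (T1) some $D\in\Psi$ is entailed by none of them. Choose the elements for the $r$-witnesses outside $D$. Then $d$ does not satisfy $\exists r.D$. ∎

The next lemma is a variant of the usual canonical model construction [Lutz and Wolter, 2010]. For an $\mathcal{EL}_\bot$ ontology $\mathcal O$ that has a model, let the domain of $\mathcal I_{\mathcal O}$ be the set of $\mathcal{EL}$ concepts satisfiable w.r.t. $\mathcal O$. Put $C$ into a concept name $A$ iff $\mathcal O\models C\sqsubseteq A$. Draw an $r$-edge from $C$ to $E$ iff

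- $\exists r.E$ is a top-level conjunct of $C$, or
- $\exists r.E\in\mathsf{ex}(\mathcal O)$ and $\mathcal O\models C\sqsubseteq\exists r.E$.

**Lemma 3.** $\mathcal I_{\mathcal O}$ is a model of $\mathcal O$. For each of its elements $C$ and each $\mathcal{EL}$ concept $D$, we have $C\in D^{\mathcal I_{\mathcal O}}$ iff $\mathcal O\models C\sqsubseteq D$.

*Proof.* The "only if" direction is an induction on $D$. When $D$ is a subconcept of a right-hand side, so is the "if" direction: if $\mathcal O\models C\sqsubseteq\exists r.E$ with $\exists r.E\in\mathsf{ex}(\mathcal O)$, then $E$ is an $r$-successor of $C$, and it satisfies $E$ by induction. These two facts show that all CIs of $\mathcal O$ hold. For CIs with right-hand side $\bot$, use that all elements are satisfiable w.r.t. $\mathcal O$. Finally, $C\in C^{\mathcal I_{\mathcal O}}$ by induction on $C$, which gives the "if" direction for all $D$. ∎

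### A.2 Proof of Lemma 1

Let $\ell<\omega$. Up to logical equivalence, there are finitely many $\mathcal{EL}(\Sigma)$ concepts of depth at most $\ell$, and they can be listed. All relevant theories thus have the form $\langle D\rangle$, which is represented by the tree of $D$. Logically equivalent concepts have the same new pairs, since each existential top-level conjunct of one is logically implied by such a conjunct of the other. Hence finitely many subsumption tests determine $\mathcal E_\ell$.

For $\ell=\omega$, it suffices to compute, from a satisfiable $C\in\mathcal{EL}(\Sigma)$, an element of a finite interpretation whose theory is $\mathsf{th}(C)$. By Section A.1, only finitely many pairs are then reachable from $\mathsf{th}(C)$ by taking successors. They can be computed, and newness can be tested, by means of simulations.

Let $W$ be the set of pairs $(t,C')$ such that $t$ is a type, $C'$ is $\top$ or a subconcept of $C$, and $t\sqcap C'$ is satisfiable. For nonempty $V\subseteq W$, put
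$$\mathsf{th}(V)=\bigcap_{(t,C')\in V}\mathsf{th}(t\sqcap C').$$
We define an interpretation on these sets $V$. Put $V$ into $A$ iff $A\in t$ for all $(t,C')\in V$. For each choice of an $r$-witness $(K_p,C_p)$ for every $p\in V$, draw an $r$-edge from $V$ to
$$V'=\{(t',C_p)\in W\mid p\in V,\ K_p\subseteq t'\}.$$
The set $V'$ is nonempty, and $\mathsf{th}(V')=\bigcap_{p\in V}\mathsf{th}(K_p\sqcap C_p)$. By Lemma 2, $\exists r.D\in\mathsf{th}(V)$ iff $D\in\mathsf{th}(V')$ for some $r$-edge $(V,V')$. By induction on concepts, the theory of the element $V$ is $\mathsf{th}(V)$. The set of all pairs $(t,C)\in W$ therefore represents $\mathsf{th}(C)$. ∎

### A.3 Proof of Theorem 1

Let $\mathcal E\supseteq\mathcal E_\ell$ be closed and write $\mathcal O=\mathcal O(\mathcal E)$.

**Soundness.** By the finite model property, it suffices to expand every finite model $\mathcal I$ of $\mathcal O_S$ to a model of $\mathcal O$. Let $N_t^{\mathcal I}$ be the set of elements whose type is not $t$. For $e=(r,\Psi)$, let $X_e^{\mathcal I}$ be the set of elements that satisfy $\Psi$, and put
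$$Y_{t,e}^{\mathcal I}=N_t^{\mathcal I}\cup X_e^{\mathcal I},\qquad Z_{t,e}^{\mathcal I}=N_t^{\mathcal I}\cup(\exists r.X_e)^{\mathcal I}.$$
Lines 1, 3, 4, 5 and 9 follow directly, since each element has exactly one type. Lines 2 and 7 hold because, for every role name $s$, each $s$-successor of an element of type $t$ has a type $t'\supseteq t^s$. As $\mathcal I$ is finite, an element satisfies $\exists r.X_e$ iff it satisfies $\exists r.\Psi$. This gives Line 8 and, with (T3), Lines 6 and 10.

**Completeness.** We first prove the following for all $C\in\mathcal{EL}(\Sigma)$, all types $t$, and all $e=(r,\Psi)\in\mathcal E$.

- (a) If $t\sqcap C$ is unsatisfiable, then $\mathcal O\models C\sqsubseteq N_t$.
- (b) If $t\sqcap C\sqsubseteq_S\exists r.\Psi$, then $\mathcal O\models C\sqsubseteq Z_{t,e}$.
- (c) If $t\sqcap C\sqsubseteq_S\Psi$, then $\mathcal O\models C\sqsubseteq Y_{t,e}$.

We use induction on the depth of $C$. For (a), apply Point 1 of Lemma 2. In its first case, use Line 1. In its second case, $C$ has a top-level conjunct $\exists s.C'$ such that $t'\sqcap C'$ is unsatisfiable for all types $t'\supseteq t^s$. Use the induction hypothesis and Line 2.

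For (b) and (c), we may assume that $t\sqcap C$ is satisfiable, by (a) and Line 5. In (b), Lemma 2 provides an $r$-witness that entails $\Psi$. If it is of the second kind, then $t\sqsubseteq_S\exists r.\Psi$ and Line 8 applies. Otherwise $C$ has a top-level conjunct $\exists r.C'$ with $t'\sqcap C'\sqsubseteq_S\Psi$ for all types $t'\supseteq t^r$. Use (c) for $C'$ and Line 7.

In (c), satisfiability of $t\sqcap C$ gives $\mathsf{at}(e)\subseteq t$. By (b), already shown for $C$, we have $\mathcal O\models C\sqsubseteq Z_{t,f}$ for all $f\in\mathsf{suc}(e)$. Now use Line 6.

An induction on $D$, using (T2) and Line 10, also shows:

- (d) If $e=(r,\Psi)\in\mathcal E$ and $D\in\Psi$, then $\mathcal O\models X_e\sqsubseteq D$.

Now let $C\sqsubseteq_S D$, where $C\in\mathcal{EL}(\Sigma)$ and $D\in\mathcal{EL}(\Sigma)\cup\{\bot\}$ have depth at most $\ell$. If $C$ is unsatisfiable, (a) and Line 4 give $\mathcal O\models C\sqsubseteq\bot$. This is the only use of Line 4, and the case does not arise for $\mathcal{ELU}$ sources.

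For satisfiable $C$, we show $\mathcal O\models C\sqsubseteq D$ by induction on $D$. The cases of $\top$ and of conjunctions are immediate. If $D=A$, then $t\sqcap C$ is unsatisfiable whenever $A\notin t$, so (a) and Line 3 apply.

Let $D=\exists r.D'$. By (T2), $\mathsf{th}^\ell(C)$ has a successor $e=(r,\Psi)$ with $D'\in\Psi$. If $e$ is not new for $C$, then $C$ has a top-level conjunct $\exists r.C'$ with $C'\sqsubseteq_S D'$, and the induction hypothesis applies. If $e$ is new, then $e\in\mathcal E$, and (b) gives $\mathcal O\models C\sqsubseteq Z_{t,e}$ for every $t$. Line 9 and (d) yield $\mathcal O\models C\sqsubseteq\exists r.D'$. This proves Point 1.

**Size.** The existential restrictions on right-hand sides are exactly the $\exists r.X_e$, one for each $e\in\mathcal E$. Lines 1–4 have total size $2^{O(n)}$. Each $e$ contributes size $2^{O(n)}(1+|\mathsf{suc}(e)|)$, and $\mathsf{suc}(e)\subseteq\mathcal E$. This proves Point 2.

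**Optimality.** Let $\mathcal O_T$ be as in Point 3. We may assume that $\mathcal O_S$, and hence $\mathcal O_T$, has a model, since otherwise $\kappa_\ell=0$. Put $\omega-1=\omega$.

*Claim.* Let $G$ be an element of $\mathcal I_{\mathcal O_T}$, let $j\le\omega$, and let $(r,\Psi)$ be a successor of $\mathsf{th}^j_{\mathcal O_T}(G)$. Then $j\ge1$, and $\Psi=\mathsf{th}^{j-1}_{\mathcal O_T}(E)$ for some $r$-successor $E$ of $G$.

Indeed, the members of $\exists r.\Psi$ have depth at most $j$ and hold at $G$ by Lemma 3. Since $G$ has finitely many $r$-successors, one of them, $E$, satisfies $\Psi$. Thus $\Psi\subseteq\mathsf{th}^{j-1}_{\mathcal O_T}(E)$. Moreover $\exists r.\mathsf{th}^{j-1}_{\mathcal O_T}(E)\subseteq\mathsf{th}^{j}_{\mathcal O_T}(G)$, so maximality of $\Psi$ proves the claim.

Let $(r,\Psi)$ be new for $C$. As $\mathcal O_T$ is an $\ell$-bounded approximation, $C$ is satisfiable w.r.t. $\mathcal O_T$ and $\mathsf{th}^\ell(C)=\mathsf{th}^\ell_{\mathcal O_T}(C)$. Take $E$ as in the claim, for $G=C$ and $j=\ell$. If $\exists r.E$ were a top-level conjunct of $C$, soundness of $\mathcal O_T$ would give $E\sqsubseteq_S\Psi$, contrary to newness. Hence $\exists r.E\in\mathsf{ex}(\mathcal O_T)$.

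If $\exists r.E\in\mathsf{ex}(\mathcal O_T)$, the existential top-level conjuncts of $E$ also lie in $\mathsf{ex}(\mathcal O_T)$. So every $s$-successor $E'$ of $E$ has $\exists s.E'\in\mathsf{ex}(\mathcal O_T)$. Repeated use of the claim now shows that every essential pair has the form $(r,\mathsf{th}^j_{\mathcal O_T}(E))$ with $\exists r.E\in\mathsf{ex}(\mathcal O_T)$. Here $j=\omega$ if $\ell=\omega$, and $0\le j<\ell$ otherwise. Point 3 follows. ∎

## B Proofs of Propositions 1 and 2

The following construction is used here and in Appendix C, where no inverse roles occur. Let $\Gamma$ be a finite set of existential restrictions with satisfiable fillers. Let $\Psi$ be a theory such that $E\not\sqsubseteq_S\Psi$ for all $\exists r.E\in\Gamma$. By (T1), some $D\in\Psi$ is entailed by none of these $E$.

A *star for $(\Gamma,r,\Psi)$* has a root $d$ and, for each $\exists s.E\in\Gamma$, an $s$-edge from $d$ to an instance of $E$ in a separate model of $\mathcal O_S$. If $s=r$, this instance is chosen outside $D$. Whichever concept names we make true at $d$, all other elements satisfy the CIs of $\mathcal O_S$, and $d$ satisfies $\Gamma$ but not $\exists r.\Psi$.

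For Proposition 1, take the ontology
$$\top\sqsubseteq Q_1\sqcup\dots\sqcup Q_k,\qquad B_i^b\sqcap\exists r.(Q_i\sqcap B_i^b)\sqsubseteq M\quad(1\le i\le k,\ b\in\{0,1\}).$$

Neither this ontology nor the one in Proposition 2 has a new pair. Suppose that $(r,\Psi)$ were new for $C$. Let $\Gamma$ be the set of existential top-level conjuncts of $C$, take a star for $(\Gamma,r,\Psi)$, and make all concept names true at its root. The root then satisfies $C$ and all right-hand sides. We obtain a model that refutes $C\sqsubseteq_S\exists r.\Psi$, a contradiction.

The lower bounds follow from a common argument.

*Claim.* Let $C_1,\dots,C_N,G_1,\dots,G_N\in\mathcal{EL}(\Sigma)$ be satisfiable. Suppose that each $G_i$ has the top-level conjuncts $\exists r.C_j$ for all $j\ne i$, that $G_i\not\sqsubseteq_S M$, and that $G_i\sqcap\exists r.C_i\sqsubseteq_S M$. Then every $\mathcal{EL}_\bot$ approximation $\mathcal O_T$ has at least $N$ subconcepts.

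To see this, add to $\mathcal I_{\mathcal O_T}$ a fresh element $d$ with the concept names and outgoing edges of $G_i$, and with an extra $r$-edge to $C_i$. Then $d$ satisfies $G_i\sqcap\exists r.C_i$ but not $M$, so the result is not a model of $\mathcal O_T$. Hence $d$ and $G_i$ disagree on a subconcept of $\mathcal O_T$. There is therefore a subconcept $\exists r.E_i$ that fails at $G_i$ while $E_i$ holds at $C_i$. It follows that $E_i$ fails at all $C_j$ with $j\neq i$. The $E_i$ are thus pairwise distinct, which proves the claim.

For Proposition 1, let $u,v$ range over $\{0,1\}^k$ and put
$$C_u=\bigsqcap_i B_i^{u_i},\qquad G_u=C_u\sqcap\bigsqcap_{v\ne u}\exists r.C_v.$$
Clearly $C_u\sqcap\exists r.C_u\sqsubseteq_S M$. To refute $G_u\sqsubseteq_S M$, take the tree of $G_u$, put its root into $Q_1$, and put the child for $v$ into a single $Q_i$ with $u_i\ne v_i$. The claim gives the bound $2^k$.

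For Proposition 2, let $N$ be arbitrary, let $1\le i,j\le N$, and put
$$C_j=\exists r^j.B,\qquad G_i=\exists r^{i+1}.A\sqcap\bigsqcap_{j\ne i}\exists r.C_j.$$
An $r$-path of length $N+1$, with $A$ exactly at depth $i+1$ and $B$ at all other depths, refutes $G_i\sqsubseteq_S M$. On the other hand, in any model, every element reachable from an element outside $M$ is outside $M$. It therefore has at most one $r$-successor and does not satisfy $A\sqcap B$. Hence $\exists r^{i+1}.A\sqcap\exists r^{i+1}.B\sqsubseteq_S M$. By the claim, no approximation is finite. ∎

## C Proofs of Theorems 2 and 3

### C.1 Finitely Generating Ontologies

Let $\mathcal E$ be the set of pairs $(r,\Psi)$ such that $\Psi$ is a theory and $E\sqsubseteq_S\Psi$ for some $\exists r.E\in\mathsf{ex}(\mathcal O_S)$. Each such $\Psi$ consists of generatable concepts. It is thus finite up to equivalence and equals $\langle D\rangle$ for a generatable $D$. Hence $|\mathcal E|\le ng$.

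Consider a star with $\Gamma\supseteq\mathsf{ex}(\mathcal O_S)$ and with all concept names true at the root. The root satisfies every subconcept of a right-hand side, so the star is a model of $\mathcal O_S$. This has two consequences.

- Every pair $(r,\Psi)$ that is new for some $C$ belongs to $\mathcal E$. Otherwise, let $\Gamma$ consist of $\mathsf{ex}(\mathcal O_S)$ and the existential top-level conjuncts of $C$. A star for $(\Gamma,r,\Psi)$ refutes $C\sqsubseteq_S\exists r.\Psi$.
- If $(r,\Psi)\in\mathcal E$ by virtue of $\exists r.E$, then every successor $(s,\Psi')$ of $\Psi$ belongs to $\mathcal E$. Otherwise, a star for $(\mathsf{ex}(\mathcal O_S),s,\Psi')$ refutes $E\sqsubseteq_S\exists s.\Psi'$.

So $\mathcal E$ is closed and contains $\mathcal E_\omega$, and Theorem 1 gives the size bound.

To compute $\mathcal O(\mathcal E)$, list the generatable concepts by increasing depth and stop at the first depth at which there is none. This finds all of them, because truncating a generatable concept gives a generatable concept. The set $\mathcal E$, the successors, and the side conditions are then obtained by subsumption tests. ∎

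### C.2 Terminologies: Upper Bound

Every existential restriction in a terminology $\mathcal O_S$ belongs to $\mathsf{ex}(\mathcal O_S)$. Let $\mathsf{Fil}$ be the set of their fillers, so $|\mathsf{Fil}|\le n$.

*Claim.* Let $\Psi$ be a theory with $G\sqsubseteq_S\exists r.\Psi$, where $G$ is either

- (i) a concept in $\mathcal{EL}(\Sigma)$ with no top-level conjunct $\exists r.C'$ such that $C'\sqsubseteq_S\Psi$, or
- (ii) a nonempty disjunction of members of $\mathsf{Fil}$.

Then $G\sqsubseteq_S\exists r.\bigsqcup\mathcal F$ for $\mathcal F=\{E\in\mathsf{Fil}\mid E\sqsubseteq_S\Psi\}$.

Suppose that an element $d_0$ of a model satisfies $G$ but not $\exists r.\bigsqcup\mathcal F$. Let $\Gamma$ consist of the members of $\mathsf{ex}(\mathcal O_S)$ true at $d_0$ and, in case (i), the existential top-level conjuncts of $G$. No $\exists r.E\in\Gamma$ has $E\sqsubseteq_S\Psi$. Take a star for $(\Gamma,r,\Psi)$ and give its root $d$ the concept names true at $d_0$.

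By monotonicity, $d$ satisfies $G$ and every subconcept of $\mathcal O_S$ true at $d_0$. Hence, for every statement $A\sqsubseteq E$ or $A\equiv E$, if $d$ satisfies $A$ then it satisfies $E$.

As long as there is a statement $A\equiv E$ such that $d$ satisfies $E$ but not $A$, add $d$ to $A$. This preserves the property just stated, by monotonicity and because $A$ is the left-hand side of no other statement. The process ends in a model of $\mathcal O_S$ in which $d$ satisfies $G$ but not $\exists r.\Psi$. This contradiction proves the claim.

In the claim, $\mathcal F$ is nonempty because $G$ is satisfiable. Moreover, $\Psi\subseteq\mathsf{th}(\bigsqcup\mathcal F)$ and $\exists r.\mathsf{th}(\bigsqcup\mathcal F)\subseteq\mathsf{th}(G)$. If $(r,\Psi)$ is a successor of $\mathsf{th}(G)$, maximality gives $\Psi=\mathsf{th}(\bigsqcup\mathcal F)$. Therefore
$$\mathcal E=\{(r,\mathsf{th}(\textstyle\bigsqcup\mathcal F))\mid r\in\Sigma\text{ a role name},\ \emptyset\ne\mathcal F\subseteq\mathsf{Fil}\}$$
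is closed and contains $\mathcal E_\omega$. As $|\mathcal E|\le n2^n$, Theorem 1 gives an $\mathcal{EL}$ approximation of size $2^{O(n)}$.

It remains to compute it in time $2^{O(n)}$. Define an interpretation on the nonempty sets $\mathcal F\subseteq\mathsf{Fil}$. Put $\mathcal F$ into $A$ iff $\bigsqcup\mathcal F\sqsubseteq_S A$, and draw an $r$-edge from $\mathcal F$ to $\mathcal F'$ iff $\bigsqcup\mathcal F\sqsubseteq_S\exists r.\bigsqcup\mathcal F'$. Each test involves $O(n)$ subconcepts and takes time $2^{O(n)}$. By induction on concepts, using the claim with $\Psi=\langle D\rangle$, the element $\mathcal F$ has theory $\mathsf{th}(\bigsqcup\mathcal F)$. Simulations now yield $\mathcal E$ and all sets $\mathsf{suc}(e)$.

For Line 8, let $\rho$ be the set of all $(t,e)$ with $e=(r,\Psi)\in\mathcal E$ and $t\sqsubseteq_S\Psi$. By Lemma 2 with $C=\top$, for $f=(s,\Psi')\in\mathcal E$ we have $t\sqsubseteq_S\exists s.\Psi'$ iff
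$$\text{there is }\exists s.E\in t\text{ such that }(t',f)\in\rho\text{ for all types }t'\supseteq t^s\cup\{E\}.\tag{$*$}$$
Every $(t,e)\in\rho$ thus satisfies $\mathsf{at}(e)\subseteq t$ and satisfies $(*)$ for all $f\in\mathsf{suc}(e)$. Conversely, any relation with this property is contained in $\rho$: an induction on $D$, using (T2), shows $t\sqsubseteq_S D$ for all its members $(t,(r,\Psi))$ and all $D\in\Psi$. So $\rho$ is the largest such relation. It can be computed by successive elimination in time $2^{O(n)}$, and $(*)$ then decides the side condition of Line 8. ∎

### C.3 Terminologies: Lower Bound

Consider the following acyclic terminology of size $O(k)$, where $b\in\{0,1\}$:
$$\begin{array}{ll}
U_{j+1}\sqsubseteq\exists r_0.U_j\sqcap\exists r_1.U_j&(0\le j<k),\\
Q^b_1\sqsubseteq\exists r_b.U_k,\qquad Q^b_{j+1}\sqsubseteq\exists r_0.Q^b_j\sqcap\exists r_1.Q^b_j&(1\le j<k),\\
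A_0\sqsubseteq U_k,\qquad A_{j+1}\sqsubseteq\exists r_0.(A_j\sqcup Q^0_k)\sqcap\exists r_1.(A_j\sqcup Q^1_k)\quad&(0\le j<k).
\end{array}$$
For a binary word $z=z_1\cdots z_p$, write $\exists z$ for $\exists r_{z_1}\cdots\exists r_{z_p}$. We show that, for $u,v\in\{0,1\}^k$,
$$A_k\sqsubseteq_S\exists uv.\top\quad\text{iff}\quad u=v.$$

We have $U_k\sqsubseteq_S\exists z.\top$ whenever $|z|\le k$. Hence $Q_k^b\sqsubseteq_S\exists z.\top$ whenever $k\le|z|\le2k$ and $z_k=b$. By induction on $j\le k$, it follows that $A_j\sqsubseteq_S\exists z.\top$ whenever $|z|=k+j$ and $z_i=z_{i+k}$ for all $i\le j$. This gives the "if" direction.

Conversely, let $u_i\ne v_i$. Unfold $A_k$ into a tree model, choosing the disjuncts $A_j$ at depths less than $i$ and the disjuncts $Q_k^b$ at depth $i$. On every path of length $2k$ from the root, the letters at positions $i$ and $i+k$ agree. So the root does not satisfy $\exists uv.\top$.

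For each $u$, apply (T2) $k$ times, starting from $\exists uu.\top\in\mathsf{th}(A_k)$. This gives a chain of successors ending in a theory $\Psi_u$ with $\exists u.\top\in\Psi_u$ and $\exists u.\Psi_u\subseteq\mathsf{th}(A_k)$. The first pair of the chain is new for $A_k$, so all its pairs are essential. For $v\ne u$ we have $\exists v.\top\notin\Psi_u$, so the $\Psi_u$ are pairwise distinct. Thus $\kappa_\omega\ge2^k$, and Point 3 of Theorem 1 applies. ∎

## D Proof of Theorem 4

For $C\in\mathcal{EL}(\Sigma)$, let $\hat C$ result from replacing each $A$ by $P_A$ and each $r$ by $\hat r$. Put $\hat\bot=F$. For $K\subseteq\mathsf{cl}$, let $P[K]=\bigsqcap_{E\in K}P_E$.

**Completeness.** Write $G\preceq H$ if the instances of (S1)–(S4) entail $G\sqsubseteq H$, for $\mathcal{EL}$ concepts $G,H$ over the signature of these schemata. We record three facts.

- (i) $F\preceq\hat D$ for all $D\in\mathcal{EL}(\Sigma)\cup\{\bot\}$. This follows from (S2) by induction on $D$.
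- (ii) $P[h]\sqcap\exists\hat R.G\preceq\exists\hat R.(G\sqcap P[h^R])$ for all $h\subseteq\mathsf{cl}$. This follows by repeated use of (S3).
- (iii) If $G\sqcap P_E\preceq H$ and $G\sqcap P_{{\sim}E}\preceq H$, then $G\preceq H$.

Fact (iii) holds because (S4) gives
$$G\preceq\exists u_E.(G\sqcap P_E)\sqcap\exists u_{{\sim}E}.(G\sqcap P_{{\sim}E})\preceq\exists u_E.H\sqcap\exists u_{{\sim}E}.H\preceq H.$$

Call $h\subseteq\mathsf{cl}$ *full* if it contains exactly one of $E$ and ${\sim}E$ for each $E\in\mathsf{cl}$. By (iii), (S2) and (i), we obtain:

- (iv) If $P[h]\sqcap G\preceq\hat D$ for all full $h\supseteq K$, then $P[K]\sqcap G\preceq\hat D$.

*Claim 1.* Every full $h$ with $P[h]\not\preceq F$ is a type.

Take these sets $h$ as the elements of an interpretation. Put $h$ into $A$ iff $A\in h$, and draw an $r$-edge from $h$ to $h'$ iff $h^r\subseteq h'$. For full sets, $h^r\subseteq h'$ is equivalent to $(h')^{r^-}\subseteq h$. So, for every role $R$, the $R$-successors of $h$ are the elements containing $h^R$.

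We show by induction that $h$ satisfies $E\in\mathsf{cl}$ iff $E\in h$. The Boolean cases follow from fullness, (S1) and (S2). If $\neg\exists R.E\in h$, every $R$-successor of $h$ contains ${\sim}E$. If $\exists R.E\in h$, then $P[h]\preceq\exists\hat R.P[h^R\cup\{E\}]$ by (S1) and (ii). Hence $P[h^R\cup\{E\}]\not\preceq F$ by (S2), and by (iv) some element contains $h^R\cup\{E\}$. This completes the induction. By (S1) and (S2), the interpretation is a model of $\mathcal O_S$, which proves Claim 1.

Consequently, it suffices in (iv) to consider types $h\supseteq K$.

*Claim 2.* Let $K\subseteq\mathsf{cl}$, $C\in\mathcal{EL}(\Sigma)$ and $D\in\mathcal{EL}(\Sigma)\cup\{\bot\}$. If $K\sqcap C\sqsubseteq_S D$, then $P[K]\sqcap\hat C\preceq\hat D$.

At each step of the following two inductions, we may assume that $K$ is a type $t$.

For $D=\bot$, use induction on the depth of $C$ and Point 1 of Lemma 2. A top-level conjunct $A\notin t$ gives $P[t]\sqcap\hat C\preceq P_{\neg A}\sqcap P_A\preceq F$. A top-level conjunct $\exists r.C'$ with $t^r\sqcap C'$ unsatisfiable gives, by (ii) and the induction hypothesis,
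$$P[t]\sqcap\hat C\preceq\exists\hat r.(P[t^r]\sqcap\hat C')\preceq\exists\hat r.F\preceq F.$$

For $D\in\mathcal{EL}(\Sigma)$, use induction on $D$. By the previous case and (i), we may assume that $t\sqcap C$ is satisfiable. The cases of $\top$ and of conjunctions are immediate. If $D=A$, then $A\in t$. If $D=\exists r.D'$, Lemma 2 gives an $r$-witness $(K',C')$ with $K'\sqcap C'\sqsubseteq_S D'$. By (S1), (ii) and the induction hypothesis,
$$P[t]\sqcap\hat C\preceq\exists\hat r.(P[K']\sqcap\hat C')\preceq\exists\hat r.\hat D'.$$
This proves Claim 2.

Taking $K=\emptyset$, we see that $C\sqsubseteq_S D$ implies $\hat C\preceq\hat D$. This is completeness for the second statement of the theorem.

For the first statement, the instances of (S5) entail $C\equiv\exists w.\hat C$ for all $C\in\mathcal{EL}(\Sigma)$, by induction on $C$. They also entail $\exists w.\hat\bot\sqsubseteq\bot$. So, if $C\sqsubseteq_S D$, the instances of (S1)–(S5) entail $C\sqsubseteq\exists w.\hat C\sqsubseteq\exists w.\hat D\sqsubseteq D$.

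**Soundness.** Let $\mathcal I$ be a model of $\mathcal O_S$ with domain $\Delta$, and fix $d_0\in\Delta$. For $c\subseteq\Delta$, let $\exists R.c$ be the set of elements with an $R$-successor in $c$. We define an interpretation $\mathcal J$ with domain $\Delta\times2^\Delta$. For $a,c\subseteq\Delta$, call
$$[a,c]=\{(d,b)\mid d\in a,\ b\subseteq c\}$$
a *box*. Put $A^{\mathcal J}=[A^{\mathcal I},\Delta]$, $P_E^{\mathcal J}=[\Delta,E^{\mathcal I}]$ and $F^{\mathcal J}=[\Delta,\emptyset]$. The successors of $(d,b)$ are:

- for $r\in\Sigma$, all $(d',\emptyset)$ with $(d,d')\in r^{\mathcal I}$;
- for $\hat R$, all $(d,b')$ with $b\subseteq\exists R.b'$;
- for $u_E$, only $(d,b\cap E^{\mathcal I})$;
- for $w$, only $(d_0,\{d\})$.

Boxes intersect componentwise, and existential restrictions act on them as follows:
$$\begin{aligned}
\exists r.[a,c]&=[\exists r.a,\Delta], &\qquad \exists u_E.[a,c]&=[a,\ c\cup(\Delta\setminus E^{\mathcal I})],\\
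\exists\hat R.[a,c]&=[a,\exists R.c], & \exists w.[a,c]&=\begin{cases}[c,\Delta]&\text{if }d_0\in a,\\ [\emptyset,\Delta]=\emptyset&\text{otherwise.}\end{cases}
\end{aligned}$$
Hence every $\mathcal{EL}$ concept over the signature of the schemata denotes a box. It suffices to check the schemata with the variables ranging over boxes. Let $x=[a,c]$.

In each schema of (S1)–(S4), the two sides have the same first component. For (S1)–(S3), the required inclusion between the second components holds in every model of $\mathcal O_S$ and for every set $c$. For (S4), it follows from
$$c\subseteq(c\cap E^{\mathcal I})\cup(\Delta\setminus E^{\mathcal I})\qquad\text{and}\qquad(c\cup(\Delta\setminus E^{\mathcal I}))\cap(c\cup E^{\mathcal I})=c.$$

In (S5), both sides of the first equivalence denote $[A^{\mathcal I},\Delta]$. Both sides of the second denote $[\exists r.c,\Delta]$ if $d_0\in a$, and are empty otherwise. The concept $\exists w.F$ denotes $[\emptyset,\Delta]=\emptyset$. The remaining two schemata hold because $w^{\mathcal J}$ is a total function.

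Thus $\mathcal J$ satisfies all instances. For $C\in\mathcal{EL}(\Sigma)$, we have $C^{\mathcal J}=[C^{\mathcal I},\Delta]$ and $\hat C^{\mathcal J}=[\Delta,C^{\mathcal I}]$. If $\mathcal I$ refutes an $\mathcal{EL}_\bot$ CI $C\sqsubseteq D$ over $\Sigma$, then $\mathcal J$ refutes both $C\sqsubseteq D$ and $\hat C\sqsubseteq\hat D$. This proves soundness for both statements. ∎
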